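# PAC Subset Selection Conditional on the Sample Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the $m$ best of $n$ bandit arms, to tolerance $\epsilon$, when the PAC guarantee must remain true after the sample counts have been observed. Adaptive algorithms such as LUCB lack this property: nearly half of the runs that meet a deadline can be mistaken. We determine, up to logarithmic factors, what the property costs on each bandit instance with means in $[1/4,3/4]$. Let $H$ be the usual sum of inverse squared gaps. A guarantee conditional on the total number of pulls costs $H+\sqrt J/\epsilon$, where $J$ sums the inverse squared gaps over all *pairs* of a top and a bottom arm. For single-arm selection this is $H+\sqrt H/\epsilon$, so the guarantee is free whenever $H\ge1/\epsilon^2$. A guarantee conditional on the number of pulls of every arm costs $1/\epsilon$ times the sum of the inverse gaps, which can be $\sqrt n$ times as much.

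## 1. Introduction

In the Explore-$m$ problem, a learner samples the arms of a stochastic bandit and must return $m$ nearly best arms with probability at least $1-\delta$. The Halving algorithm (Kalyanakrishnan & Stone, 2010) does so with a fixed number of pulls, of order $n\epsilon^{-2}\log(m/\delta)$. Kalyanakrishnan et al. (2012) show that this is optimal in the worst case. They also introduce LUCB, which stops sooner on easy instances.

Something is lost in the passage from Halving to LUCB. The running time of Halving says nothing about whether its answer is right, but that of LUCB does. Take two arms with means $\frac12\pm\epsilon$. Fix a deadline $T$ long enough for LUCB to stop when one arm yields only 1's and the other only 0's. Exchanging the rewards of the two arms turns a correct run into a mistaken one, and changes its probability by a factor $e^{O(\epsilon T)}$. So as $\epsilon\to0$, half of the runs that meet the deadline are mistaken. These are the only runs seen by a user who restarts slow experiments, or who reports only those that finish. Can an algorithm adapt to easy instances and still be trustworthy given its sample counts? If so, at what cost?

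Later work has sharpened the instance-dependent bounds for subset selection (Kaufmann et al., 2016; Chen et al., 2017; Simchowitz et al., 2017) and for single-arm selection (Aronow et al., 2026; Yao et al., 2026), and has allowed abstention (Huang et al., 2026). These results bound the mistake probability averaged over runs. Conditional guarantees are themselves an old idea. They appear in the conditional confidence of Kiefer (1977), the interruptible sampling of Fill (1998), and the postselected hypothesis testing of Regula et al. (2022). For bandit experiments, Shin et al. (2020) study conditional bias, and Chen & Andrews (2023) construct confidence intervals that are valid given the stopping time and the allocation. These two papers take the experiment as given. We know of no published bound on the cost of conditional validity when the learner chooses which arms to sample, apart from the worst case bound supplied by Halving.

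The table summarizes the answer, omitting logarithmic factors. Here $d_a$ is the gap of arm $a$ and $d_{a,b}$ is the gap between arms $a$ and $b$, both rounded up to $\epsilon$. The first row is the known rate of LUCB.

| Mistake probability at most $\delta$ | Expected sample complexity | If all gaps equal $\Delta\ge\epsilon$ |
|---|---|---|
| on average over runs | $H=\sum_a d_a^{-2}$ | $\frac n{\Delta^2}$ |
| given the total number of pulls | $H+\frac1\epsilon\big(\sum_{a\le m<b}d_{a,b}^{-2}\big)^{1/2}$ | $\frac n{\Delta^2}+\frac{\sqrt{m(n-m)}}{\epsilon\Delta}$ |
| given the number of pulls of each arm | $\frac1\epsilon\sum_a d_a^{-1}$ | $\frac n{\epsilon\Delta}$ |

Our main contribution is the algorithm Perturb, which attains the second row. The natural approach is to apply a symmetric test of Wald (1947) to each arm, but this only attains the third row. Perturb instead guesses a certificate for its answer, occasionally alters the certificate at random, and then tests it on fresh samples. The tests are designed so that every certificate for a wrong answer has a neighbor that is far more likely to pass.

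Our second contribution is a pair of matching lower bounds. They show that the quantities in the table are the right ones instance by instance. They also show that the saving in the second row is possible only because the allocation is left out of the conditioning.

Section 2 sets out the definitions. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem Setting and Terminology

**Bandits and mistakes.** There are $n\ge2$ independent Bernoulli arms with means $p_1\ge\dots\ge p_n$, and the order is unknown to the learner. Fix $1\le m<n$ and $\epsilon,\delta\in(0,1)$. Put $\bar m=\min\{m,n-m\}$, $Top=\{1,\dots,m\}$ and $Bot=\{m+1,\dots,n\}$. An algorithm, possibly randomized, pulls arms sequentially and returns a set $S$ of $m$ arms. It must terminate with probability 1 on every instance. Let $T_a$ be its number of pulls of arm $a$, and let $\tau=\sum_aT_a$.

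An *inversion* of $S$ is a pair $a\notin S$, $b\in S$ with $p_a>p_b+\epsilon$. A run makes a *mistake* if its set has an inversion. This is what the stopping rule of LUCB excludes when its confidence intervals hold. Explore-$m$ forbids only *gross mistakes*, in which some $b\in S$ has $p_b<p_m-\epsilon$. Every gross mistake is a mistake, and the two notions agree for $m=1$.

**Conditional validity.** An algorithm is *time-valid* if, on every instance and for every $t$,
$$\mathbb P\{\text{mistake},\ \tau=t\}\le\delta\,\mathbb P\{\tau=t\}.$$
It is *allocation-valid* if the same holds with the vector $(T_1,\dots,T_n)$ in place of $\tau$. Allocation-validity implies time-validity, which implies the PAC guarantee of Explore-$m$. A time-valid algorithm can be cut off at a deadline and restarted any number of times, and its mistake probability remains at most $\delta$.

**Problem complexity.** Write $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. Define
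$$\Delta_a=(p_a-p_{m+1})\vee(p_m-p_a),\qquad d_a=\Delta_a\vee\epsilon,\qquad d_{a,b}=(p_a-p_b)\vee\epsilon,$$
$$H=\sum_a d_a^{-2},\qquad J=\sum_{a\in Top}\sum_{b\in Bot}d_{a,b}^{-2}.$$
Our bounds are sharpest in terms of a close relative of $\sqrt J$. For $1\le k\le\bar m$, let
$$\gamma_k=d_{m+1-k,\,m+k},\qquad H_k=\sum_a(\Delta_a\vee\gamma_k)^{-2},\qquad G=\max_{1\le k\le\bar m}\sqrt{kH_k}.$$
Note that $H_1=H\ge n$. The $2k$ *middle arms* $m+1-k,\dots,m+k$ have $\Delta_a\le\gamma_k$, so
$$2k/\gamma_k^2\le H_k\le H.\tag{1}$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Lemma 1.** $G^2/8\le J\le G^2\log_2(2\bar m)$.

*Proof.* Let the *rank* of $a\in Top$ be $m+1-a$, and that of $b\in Bot$ be $b-m$. If $a$ has rank at most $k$, then $d_{a,b}\le2(\Delta_b\vee\gamma_k)$. Hence $J\ge\frac k4\sum_{b\in Bot}(\Delta_b\vee\gamma_k)^{-2}$. Averaging this with the corresponding bound for $Top$ gives $J\ge kH_k/8$.

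If both ranks are at least $k$, then $d_{a,b}\ge\Delta_a\vee\Delta_b\vee\gamma_k$. So the pairs whose smaller rank lies in $[k,2k)$ contribute at most $kH_k$ to $J$. Sum over the powers of two $k\le\bar m$. $\square$

## 3. Perturb Algorithm

Our algorithms alternate between a *pilot*, which estimates the means, and a *check*, which uses fresh samples and either returns a set or abstains. This division follows the explore-then-verify scheme of Karnin (2016). Section 3.1 describes the pilot, and Section 3.2 gives a simple check that serves as a baseline. Sections 3.3–3.5 construct and analyze the check used by Perturb.

### 3.1. Pilot and Outer Loop

The pilot keeps an estimate $\hat p_a$ and a radius $\rho_a$ for each arm, both initially $\frac12$. Let $x_1\ge\dots\ge x_n$ be the sorted estimates, with ties broken by a fixed rule. The arm with estimate $x_r$ is said to be in *place* $r$. Put
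$$\hat\Delta_a=(\hat p_a-x_{m+1})\vee(x_m-\hat p_a),\qquad\hat d_a=\hat\Delta_a\vee\epsilon.$$

> While some arm has $\rho_a>\hat d_a/4$, choose such an arm with the largest radius. Halve $\rho_a$, and replace $\hat p_a$ by the average of $\lceil\rho_a^{-2}\ln(4n/\rho_a)\rceil$ fresh pulls.

The output is *accurate* if $|\hat p_a-p_a|\le\hat d_a/4$ for all $a$.

**Lemma 2.** *With probability at least $15/16$, the pilot makes $O(H\ln H)$ pulls and its output is accurate. Every accurate output satisfies*
$$p_r-p_{r'}+\epsilon\le\tfrac32(x_r-x_{r'}+\epsilon)\qquad\text{for all }r\le m<r'.\tag{2}$$

*Proof.* By Hoeffding's inequality, an estimate formed at radius $\rho$ errs by more than $\rho$ with probability at most $2(\rho/4n)^2$. The sum over arms and radii is below $1/16$. Suppose that no such error occurs. Then the output is accurate.

Consider a moment at which arm $a$ is chosen and has radius $\rho$. We have $\epsilon<4\rho$ and $x_m-x_{m+1}\le\hat\Delta_a<4\rho$, and every arm $b$ has error at most $\rho\vee(\hat\Delta_b/4)$. Each arm in the first $m+1$ places therefore has mean at least $x_{m+1}-\rho$. So $p_{m+1}\ge x_{m+1}-\rho$, and symmetrically $p_m\le x_m+\rho$. It follows that $\Delta_a\le\hat\Delta_a+2\rho<6\rho$. Thus $a$ is chosen only while $\rho_a>d_a/6$, and it receives $O(d_a^{-2}\ln(n/d_a))=O(d_a^{-2}\ln H)$ pulls.

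For (2), let $e=x_r-x_{r'}+\epsilon$. Some arm in a place $i\ge r$ has mean at least $p_r$. If $i\le m$, its mean is at most $x_i+(x_i-x_{m+1}+\epsilon)/4$. Otherwise its mean is at most $x_i+(x_m-x_i+\epsilon)/4$. In both cases $p_r\le x_r+e/4$. Symmetrically, $p_{r'}\ge x_{r'}-e/4$. $\square$

We require the total number of pulls of a check to be determined by the pilot's output. A check is *sound* if, for every instance and every pilot output, accurate or not,
$$\mathbb P\{\text{it returns a set with an inversion}\}\le\delta\,\mathbb P\{\text{it returns a set}\}.$$
The outer loop is as follows.

> In stage $i=1,2,\dots$, run a fresh pilot and then the check. Abandon the stage if either needs more than $2^i$ pulls. Stop when a check returns a set.

**Lemma 3.** *Suppose that the check is sound. Suppose also that, given an accurate pilot output, it makes at most $B=B(p)$ pulls and returns a set with probability at least $7/8$. Then the algorithm is time-valid, and $\mathbb E[\tau]=O(B+H\ln H)$. If the pilot's output determines the check's number of pulls of every arm, the algorithm is allocation-valid.*

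*Proof.* Condition on everything that precedes the check in stage $i$. This fixes the value that $\tau$ will have if the check returns a set. Soundness therefore gives
$$\mathbb P\{\text{stop in stage }i,\ \tau=t,\ \text{mistake}\}\le\delta\,\mathbb P\{\text{stop in stage }i,\ \tau=t\},$$
and we sum over $i$. The argument for $(T_1,\dots,T_n)$ is the same.

Stage $i$ costs at most $2^{i+1}$ pulls. Once $2^i$ exceeds both $B$ and the bound in Lemma 2, each stage stops with probability at least $\frac{15}{16}\cdot\frac78>\frac34$. The bound on $\mathbb E[\tau]$ follows by summing a geometric series. $\square$

### 3.2. A Baseline: Checking Arms Separately

The algorithm Walk runs one truncated Wald test per arm. It uses the classical fact that a random walk between symmetric barriers has independent exit side and exit time. Its output follows an exponential-weights law, as in the Bernoulli races of Dughmi et al. (2017). Costs of order $1/(\epsilon\Delta)$ per arm are familiar from the procedure of Paulson (1964).

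Let $K=\lceil\frac{12}\epsilon\ln\frac{16n}\delta\rceil$. Set $\theta_a=\frac{x_m+x_{m+1}}2-\frac\epsilon3$ for the arms in the first $m$ places, and $\theta_a=\frac{x_m+x_{m+1}}2+\frac\epsilon3$ for the others. Pull arm $a$ exactly $\lceil192K/\hat d_a\rceil$ times. Convert each reward $X$ into a step of a walk started at 0, which is $+1$ with probability $\frac12+\frac{X-\theta_a}4$ and $-1$ otherwise. If every walk reaches $\pm K$, and exactly $m$ of them reach $+K$ first, return those $m$ arms. Otherwise abstain.

**Theorem 4.** *Walk is allocation-valid, and its expected sample complexity is $O\big(\frac1\epsilon\sum_ad_a^{-1}\ln\frac H\delta\big)$.*

*Proof.* Let $r_a=\frac12+\frac{p_a-\theta_a}4$ and $o_a=r_a/(1-r_a)$. By reflecting paths, within any time limit the walk of arm $a$ is $o_a^K$ times as likely to exit at $+K$ as at $-K$. So the probability of returning $S$ is proportional to $\prod_{a\in S}o_a^K$.

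The function $\ln\frac r{1-r}$ has derivative at least 4, so $p_a>p_b+\epsilon$ implies $o_a\ge e^{\epsilon/3}o_b$. Exchanging $a$ and $b$ shows that, given that a set is returned, this pair is an inversion with probability at most $e^{-K\epsilon/3}\le\delta/n^2$. Hence the check is sound.

Now let the pilot be accurate. An arm in the first $m$ places has
$$p_a-\theta_a\ge\frac{\hat\Delta_a}2+\frac\epsilon3-\frac{\hat\Delta_a+\epsilon}4\ge\frac{\hat d_a}{12}.$$
Its walk has drift $\mu\ge\hat d_a/24$ and makes at least $8K/\mu$ steps. It reaches $-K$ with probability at most $o_a^{-K}\le e^{-K\epsilon/12}$. By Hoeffding's inequality, it ends below $K$ with probability at most $e^{-3K\mu}$. Both bounds are at most $1/(16n)$, and the other arms are symmetric. So a set is returned with probability at least $7/8$. By (2), the arm in place $r$ has $\hat d\ge d_r/3$, which bounds the cost. Apply Lemma 3. $\square$

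### 3.3. Certificates and Moves

To improve on Walk, we attach sample sizes to *slots*, and let the assignment of arms to slots be random. The slots are grouped into *panels*. For each power of two $k\le\bar m$ there is one upper panel and one lower panel, so there are at most $n$ panels.

We describe the upper panels. Lower panels are obtained by applying the same definitions to the mirrored problem, in which rewards are $1-X$, the order of places is reversed, $m$ becomes $n-m$, and $S$ becomes its complement. Mirroring preserves inversions.

**Parameters.** The upper panel of scale $k$ has $\min\{k,m+1-k\}$ *head* slots, and a *list* with positions $j=1,\dots,n-m-k+1$. From the pilot's output, define
$$e_j=x_{m+1-k}-x_{m+k-1+j}+\epsilon,\qquad W=k\Big(\frac{32}{e_1}\Big)^2+\sum_j\Big(\frac8{e_j}\Big)^2,\qquad w=\sqrt{\frac kW}.$$
The $e_j$ are nondecreasing and at most 2, and $w\le e_1/32$. Let $w_{\min}$ be the least $w$ over all panels, and set
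$$L=\ln\frac{64n^3}{w_{\min}\delta},\qquad\lambda=\frac{2L}{\min\{w,\epsilon\}},\qquad\Lambda=\lambda w\ge2L,\qquad N=\Big\lceil\frac\lambda w\Big\rceil,\qquad s=\frac{7w}k.$$
The *margins* of the list positions are
$$y_1=-3w,\qquad y_j=\min\{y_{j-1}+s,\ e_j/8\}\quad(j\ge2).$$
They are nondecreasing and grow by at most $s$ per position. Since $e_j/8\ge4w$, we have $y_j\ge4w$ for all $j>k$.

Let $\bar y_j=y_j\vee4w$, so that $\bar y_j\le e_j/8$. Let $N_j$ be the least power of two that is at least $32\Lambda/\bar y_j^2$. Then
$$N_{j+1}\text{ divides }N_j,\qquad N_j/N_1\ge8w^2.\tag{3}$$
All of these parameters stay fixed during the check.

**Certificates.** A *certificate* consists of an $m$-set $S$ and, for each panel, a threshold $\theta\ge0$ and an assignment of distinct arms to its slots. In an upper panel, the heads belong to $S$ and the list arms do not. Every pair of a selected and an unselected arm must be *covered*: in some panel, one of the two is a head and the other is on the list.

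In the *initial certificate*, $S$ consists of the first $m$ places. The upper panel of scale $k$ has as heads the arms in places $\max\{1,m+2-2k\},\dots,m+1-k$. Its list consists of places $m+k,\dots,n$ in order, and its threshold is
$$\theta=x_{m+1-k}+\epsilon-e_1/2.$$
Places $m+1-i$ and $m+j$ are covered at the scale $k$ with $k\le\min\{i,j\}<2k$. The upper panel covers them if $i\le j$, and the lower panel does otherwise.

**Tests.** An upper panel performs the following tests. Each uses its own fresh pulls, whose average we denote by $\bar X$.

- **(T1)** Pull each head $N$ times. It passes with probability $\exp(-\lambda(\theta-\epsilon-\bar X)_+)$.
- **(T2)** Pull the arm in each position $j\le k$ $N$ times. It passes with probability $\exp(-\lambda(\bar X-\theta+4w)_+)$.
- **(T3)** Pull the arm in each position $j$ $N_j$ times. It passes if $\bar X\le\theta-y_j$.

Let $v(z)$ be the probability that certificate $z$ passes all tests in all panels. It is a product with one factor per test. The total number of pulls does not depend on $z$.

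**Moves.** A move chooses a panel, one of its heads $b$, and one of its list arms $a$. It exchanges $a$ and $b$ throughout the certificate, in $S$ and in every panel. A *plain* move does nothing else. A *lifting* move has a parameter $\ell\in\{0,\dots,\lfloor1/w\rfloor\}$. After the exchange, it brings $b$ to the front of the chosen panel's list, and adds $\ell w+s$ to that panel's threshold.

Moves take certificates to certificates. At most $D=2n^3/w_{\min}$ moves are available at any certificate. The check used by Perturb is as follows.

> Draw $\kappa$ with $\mathbb P\{\kappa=i\}=\frac{15}{16}\cdot16^{-i}$ for $i\ge0$. Apply $\kappa$ uniformly random moves to the initial certificate. Perform all tests of the resulting certificate. Return its set if they all pass, and abstain otherwise.

### 3.4. Soundness

We first record the properties of tests (T1) and (T2). Let
$$\varphi(p,\xi)=\mathbb E\exp(-\lambda(\xi-\bar X)_+),$$
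where $\bar X$ is the average of $N$ Bernoulli($p$) variables. An arm of mean $p$ passes (T1) with probability $\varphi(p,\theta-\epsilon)$, and (T2) with probability $\varphi(1-p,1-\theta+4w)$.

**Lemma 5.** *The function $\varphi$ is nondecreasing in $p$ and nonincreasing in $\xi$. Moreover:*

*(a) $\varphi(p,\xi+s)\ge e^{-\lambda s}\varphi(p,\xi)$.*

*(b) If $p\ge\xi+w$, then $\varphi(p,\xi)\ge1-e^{-2\Lambda}$.*

*(c) If $p\le\xi-2w$ and $p'\ge p+\epsilon$, then $\varphi(p',\xi)\ge\frac12e^L\varphi(p,\xi)$.*

*Proof.* Monotonicity and (a) are immediate. Part (b) is Hoeffding's inequality, since $Nw^2\ge\Lambda$.

For (c), monotonicity lets us take $p'=p+\min\{w,\epsilon\}\le\xi-w$. Let $t=\lambda/N\le w\le1$, and let $M(p)=\mathbb Ee^{\lambda\bar X}=(1+p(e^t-1))^N$. Then $\varphi(p,\xi)\le e^{-\lambda\xi}M(p)$.

Reweighting $N$ Bernoulli($p'$) variables by $e^{\lambda\bar X}/M(p')$ makes them independent Bernoulli variables of mean at most $p'+t/4\le\xi-3w/4$. Under this law, $\bar X\le\xi$ with probability at least $1-e^{-\Lambda}\ge\frac12$. Hence $\varphi(p',\xi)\ge\frac12e^{-\lambda\xi}M(p')$. Finally, $(\ln M)'\ge N(1-e^{-t})\ge\lambda/2$, so $M(p')\ge e^LM(p)$. $\square$

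The next lemma is the main step. An inversion can be of two kinds. Either one of its arms occupies a slot that is sensitive to a change of $\epsilon$, or the better arm is hidden deep in a list, where it rarely passes. In the first case we exchange the arms. In the second, we also move the worse arm to the front of the list and raise the threshold, which costs less than the hiding did.

**Lemma 6.** *Fix any instance and any pilot output. If the set of a certificate $z$ has an inversion, then some move leads to a certificate $z'$ with $v(z')\ge\frac12e^Lv(z)$.*

*Proof.* The inversion is covered by some panel, which by symmetry we take to be an upper panel. Let $a$ be the list arm of the inversion, in position $j$. Let $b$ be the head of least mean, and put $u=p_b+\epsilon$. Then $p_a>u$.

In every panel, tests of selected arms favor high means and tests of unselected arms favor low means. So exchanging $a$ and $b$ decreases no factor of $v$.

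**Case 1: $u\le\theta-2w$.** Make the plain move. By Lemma 5(c), the (T1) factor of the slot of $b$ is multiplied by at least $e^L/2$.

**Case 2: $u>\theta-2w$ and $j\le k$.** Make the plain move. We have $1-p_a\le(1-\theta+4w)-2w$, so Lemma 5(c) applies to the (T2) factor of position $j$.

**Case 3: $u>\theta-2w$ and $j>k$.** Let $\ell\ge0$ be the least integer such that $\theta_0=\theta+\ell w\ge u-2w$. Either $\ell=0$ or $\theta_0<u-w$. Since $\theta\ge0$ and $u<1$, we have $\ell\le1/w$. Make the lifting move with this $\ell$. The new threshold is $\theta'=\theta_0+s\ge p_b-2w$. Only the factors of the chosen panel can decrease, and we account for them in four groups.

*(i) The old test of $a$.* Its mean exceeded $\theta-y_j$ by more than $y_j-2w\ge y_j/2$. So it passed (T3) with probability at most $\exp(-N_jy_j^2/2)\le e^{-16\Lambda}$. This factor disappears.

*(ii) The heads.* If $\ell>0$, every head has mean at least $p_b\ge\theta_0-\epsilon+w$. By Lemma 5(b), at threshold $\theta_0$ they all pass with probability at least $1-ne^{-2\Lambda}\ge\frac12$. Thus, whether or not $\ell=0$, raising $\theta$ to $\theta_0$ multiplies the product of the (T1) factors by at least $\frac12$. By Lemma 5(a), the further rise by $s$ multiplies it by at least $e^{-\lambda sk}=e^{-7\Lambda}$.

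*(iii) The new tests of $b$, in position 1.* In each of them, $\bar X\le p_b+w\le\theta'+3w$ with probability at least $\frac12$. So $b$ passes (T2) with probability at least $\frac12e^{-7\Lambda}$, and (T3) with probability at least $\frac12$.

*(iv) The other list arms.* Their (T2) factors do not decrease, and the arm leaving position $k$ loses its (T2) test altogether. Arms behind position $j$ keep their positions and face a higher threshold.

An arm in position $i<j$ moves to position $i+1$. Its (T3) cutoff does not fall, because $\theta'-y_{i+1}\ge\theta-y_i$. Its sample size changes from $N_i$ to $N_{i+1}$. If an average of $N_i$ pulls is at most a cutoff, then so is the average of one of its $N_i/N_{i+1}$ blocks of length $N_{i+1}$. By the union bound, the arm's factor is multiplied by at least $N_{i+1}/N_i$. The product over $i<j$ is $N_j/N_1\ge8w^2$, by (3).

Combining the four groups,
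$$v(z')\ge e^{16\Lambda}\cdot\tfrac12e^{-7\Lambda}\cdot\tfrac14e^{-7\Lambda}\cdot8w^2\cdot v(z)=w^2e^{2\Lambda}v(z)\ge e^Lv(z),$$
since $\Lambda\ge2L$ and $e^L\ge1/w$. $\square$

**Lemma 7.** *The check used by Perturb is sound.*

*Proof.* Let $Z$ be the certificate tested, and let $Z^+$ be the result of applying one more random move to it. Given $\kappa\ge1$, the law of $Z$ is the unconditional law of $Z^+$. Therefore, by Lemma 6,
$$\mathbb E[v(Z)]\ge\frac1{16}\mathbb E[v(Z^+)]\ge\frac{e^L}{32D}\,\mathbb E\big[v(Z)\mathbf 1\{\text{the set of }Z\text{ has an inversion}\}\big].$$
The left side is the probability of returning a set. The last expectation is the probability of returning a set with an inversion, and $e^L/(32D)=1/\delta$. $\square$

Note that the improved certificate need not be correct itself. The argument also needs no lower bound on the probability of returning a set, which can be exponentially small.

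### 3.5. Expected Sample Complexity

**Lemma 8.** *Given an accurate pilot output, the check returns a set with probability at least $7/8$. Each panel of scale $k$ makes $O\big((H_k+\sqrt{kH_k}/\epsilon)\ln\frac H\delta\big)$ pulls.*

*Proof.* Consider an upper panel of the initial certificate. A head in place $i\le m+1-k$ has mean at least
$$x_i-\frac{x_i-x_{m+1}+\epsilon}4\ge x_{m+1-k}-\frac{e_1}4\ge\theta-\epsilon+8w.$$
The arm in position $j$ has estimate at most $\theta-e_j/2$, and has $\hat d\le e_j$. So its mean is at most $\theta-e_j/4$. This is at most $\theta-8w$, and also at most $\theta-y_j-\bar y_j$.

By Lemma 5(b) and Hoeffding's inequality, each test fails with probability at most $e^{-2\Lambda}\le1/(64n^3)$. The same holds in lower panels. There are at most $2n^2$ tests, and $\kappa=0$ with probability $15/16$. The first claim follows.

For the cost, tests (T1) and (T2) make at most $2kN=O(\Lambda W)$ pulls. In (T3), every position $j>k+1$ has either $y_j=e_j/8$ or $y_j=y_{j-1}+s$. At the $i$-th position of the latter kind, $y_j\ge4w+is$. Hence
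$$\sum_j\frac1{\bar y_j^2}\le\frac{k+1}{16w^2}+\sum_j\Big(\frac8{e_j}\Big)^2+\frac1{4ws}\le2W.$$
So the panel makes $O(\Lambda W)$ pulls, and $\Lambda W\le2L(W+\sqrt{kW}/\epsilon)$.

By (2), $e_j\ge\frac23(\Delta_{m+k-1+j}\vee\gamma_k)$. With (1), this gives $W=O(H_k)$. In particular $w_{\min}^{-2}=O(H)$, so $L=O(\ln(H/\delta))$. $\square$

Summing over the scales and applying Lemmas 3 and 7 gives our main result.

**Theorem 9.** *Perturb is time-valid. On every instance, its expected sample complexity is*
$$O\left(\log(2\bar m)\Big(H+\frac G\epsilon\Big)\ln\frac H\delta\right).$$
*For $m=1$, this is $O\big((H+\sqrt H/\epsilon)\ln(H/\delta)\big)$.*

## 4. Expected Sample Complexity Lower Bounds

**Theorem 10.** *Let $\epsilon\le1/40$ and $\delta\le1/4$, and let $p$ be any instance with means in $[1/4,3/4]$.*

*(a) Every allocation-valid algorithm satisfies $\mathbb E_p[T_a]=\Omega\big(\frac1{\epsilon d_a}\ln\frac1\delta\big)$ for every arm $a$.*

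*(b) Every time-valid algorithm satisfies $\mathbb E_p[\tau]=\Omega\big((H+G/\epsilon)\ln\frac1\delta\big)$.*

*(c) If $H\le1/\epsilon^2$, then (b) holds even when only gross mistakes are counted.*

Parts (b) and (c) use only validity given the deadline events $\{\tau\le T\}$. The idea is that an algorithm that is fast on $p$ must occasionally be fast on instances with near ties. On those runs it has to resolve the ties.

Write $t_a=\mathbb E_p[T_a]$, and let $\mathrm{kl}$ denote the binary relative entropy. We use Lemma 1 of Kaufmann et al. (2016): for an instance $q$ with means in $(0,1)$ and any event $E$ determined by the run,
$$\sum_at_a\,\mathrm{kl}(p_a,q_a)\ge\mathrm{kl}(\mathbb P_p\{E\},\mathbb P_q\{E\}).\tag{4}$$
Our instances $q$ have means in $[1/5,4/5]$, where $\mathrm{kl}(p_a,q_a)\le7(p_a-q_a)^2$. Also $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. So whenever $\mathbb P_p\{E\}\ge\frac12$,
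$$\ln\frac1{\mathbb P_q\{E\}}\le2+14\sum_at_a(p_a-q_a)^2.\tag{5}$$

### 4.1. Changing Measure After Conditioning

Consider a hypercube of instances $q^\sigma$, $\sigma\in\{-1,1\}^k$, as in Assouad's method, with means in $[1/5,4/5]$. There are disjoint sets of arms $A_1,\dots,A_k$. The mean of an arm in $A_i$ depends only on $\sigma_i$, and its two values differ by at most $4\epsilon$. All other means are independent of $\sigma$. Assume that no set is correct for two adjacent instances.

**Lemma 11.** *Let $E$ be an event on which the arms of $\bigcup_iA_i$ receive at most $T$ pulls in total. Suppose that $\mathbb P_\sigma\{E\}\ge e^{-\Phi}$ and $\mathbb P_\sigma\{\text{the returned set is incorrect}\mid E\}\le\delta\le\frac14$ for all $\sigma$. Then*
$$\frac k3\ln\frac1\delta\le112\,T\epsilon^2+29\,\epsilon\sqrt{T\Phi}.$$

*Proof.* Let $\mathbb Q_\sigma=\mathbb P_\sigma\{\cdot\mid E\}$, and choose $\sigma$ to maximize $\mathbb P_\sigma\{E\}$. Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Let $Y_i$ be the log-likelihood ratio of the run under $q^\sigma$ against $q^{\sigma^i}$.

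The returned set is correct for $q^\sigma$ with probability at least $1-\delta$ under $\mathbb Q_\sigma$, and at most $\delta$ under $\mathbb Q_{\sigma^i}$. By data processing and the choice of $\sigma$,
$$\tfrac13\ln\tfrac1\delta\le\mathrm{kl}(1-\delta,\delta)\le\mathrm{KL}(\mathbb Q_\sigma\|\mathbb Q_{\sigma^i})=\mathbb E_{\mathbb Q_\sigma}[Y_i]+\ln\frac{\mathbb P_{\sigma^i}\{E\}}{\mathbb P_\sigma\{E\}}\le\mathbb E_{\mathbb Q_\sigma}[Y_i].$$

The sum $\sum_iY_i$ has one increment for each pull of an arm in $\bigcup_iA_i$. Under $\mathbb P_\sigma$, each increment has absolute value at most $20\epsilon$ and conditional mean at most $112\epsilon^2$. Let $Y$ be this sum truncated after $\lfloor T\rfloor$ increments, so that $Y=\sum_iY_i$ on $E$. For $\eta>0$, Jensen's inequality and Hoeffding's lemma give
$$\eta\,\mathbb E_{\mathbb Q_\sigma}[Y]\le\ln\mathbb E_{\mathbb Q_\sigma}[e^{\eta Y}]\le\Phi+\ln\mathbb E_\sigma[e^{\eta Y}]\le\Phi+T\epsilon^2(112\eta+200\eta^2).$$
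Divide by $\eta$ and optimize. $\square$

### 4.2. Moving One Arm

Fix an arm $a$, and assume that $t_a$ is finite. Let $\mu$ be the $m$-th largest mean among the other arms, so that $|p_a-\mu|=\Delta_a$. Obtain $q^\pm$ from $p$ by setting the mean of $a$ to $\mu\pm2\epsilon$, which moves it by at most $3d_a$. Every set without inversions contains $a$ under $q^+$, and omits $a$ under $q^-$.

For part (a), let $T=2t_a$ and $E=\{T_a\le T\}$. By Markov's inequality, $\mathbb P_p\{E\}\ge\frac12$. By (5), Lemma 11 applies with $k=1$ and $\Phi=2+126\,t_ad_a^2$. Writing $U=t_a\epsilon d_a$, we obtain $\ln(1/\delta)=O(U+\sqrt U)$. Since $\ln(1/\delta)>1$, this forces $U=\Omega(\ln(1/\delta))$, which proves (a).

The same instances give the first term of (b), by the usual argument (Mannor & Tsitsiklis, 2004). One of the events $\{a\in S\}$ and $\{a\notin S\}$ has probability at least $\frac12$ under $p$. That event has probability at most $\delta$ under $q^-$ or $q^+$, respectively. By (4),
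$$63\,t_ad_a^2\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac1{10}\ln\tfrac1\delta.$$
Summing over the arms,
$$\mathbb E_p[\tau]=\Omega\big(H\ln(1/\delta)\big).\tag{6}$$

### 4.3. Moving $2k$ Arms

Fix $k\le\bar m$. Let $T=2\mathbb E_p[\tau]$, which we may assume is finite, and let $E=\{\tau\le T\}$. Put $g_a=\Delta_a\vee\gamma_k$.

**Choosing the arms.** We claim that some set $C$ of $2k$ arms satisfies
$$\sum_{a\in C}t_ag_a^2\le4kT/H_k.\tag{7}$$
If $H_k\le4k/\gamma_k^2$, take the middle arms, for which the sum is at most $T\gamma_k^2$.

Otherwise, note that the arms with $t_ag_a^2>2T/H_k$ contribute at most $H_k/2$ to $H_k=\sum_ag_a^{-2}$. The remaining arms contribute at least $H_k/2>2k/\gamma_k^2$. So there are more than $2k$ of them, and any $2k$ of them satisfy (7).

**Bandit instances.** Among the arms outside $C$, call the best $m-k$ *high* and the rest *low*. High arms have means at least $p_{m+k}$, and low arms have means at most $p_{m+1-k}$. Let $\mu$ be the maximum of $p_{m+k}$ and the means of the low arms. Then $\mu\in[p_{m+k},p_{m+1-k}]$, and no high arm has mean below $\mu$.

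Split $C$ into pairs $A_1,\dots,A_k$. In $q^\sigma$, give the two arms of $A_i$ the means $\mu+\sigma_i\epsilon$ and $\mu-\sigma_i\epsilon$. Raise each high arm by $\epsilon$, and lower each low arm by $\epsilon$.

Exactly $m$ arms now have mean at least $\mu+\epsilon$, and the others have mean at most $\mu-\epsilon$. Returning anything other than those $m$ arms is a gross mistake. Different $\sigma$ have different correct sets.

**Bound.** An arm $a\in C$ has moved by at most $\Delta_a+\gamma_k+\epsilon\le3g_a$, and every other arm has moved by $\epsilon$. By (5) and (7), Lemma 11 applies with
$$\Phi=2+14\,T\epsilon^2+504\,kT/H_k.$$
Writing $U=T\epsilon^2+T\epsilon\sqrt{k/H_k}$, we get $k\ln(1/\delta)=O(U+\sqrt U)$. Hence $U=\Omega(k\ln(1/\delta))$, and so
$$T=\Omega\left(\min\Big\{\frac{\sqrt{kH_k}}\epsilon,\ \frac k{\epsilon^2}\Big\}\ln\frac1\delta\right).\tag{8}$$
Only gross mistakes were used to derive (8).

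If $H\le1/\epsilon^2$, the first term attains the minimum for every $k$, and also $H\le\sqrt H/\epsilon\le G/\epsilon$. Maximizing over $k$ proves (c).

In general, if the second term attains the minimum, the geometric mean of (6) and (8) gives $T=\Omega\big(\sqrt{kH}\,\epsilon^{-1}\ln(1/\delta)\big)$, and $H\ge H_k$. So in either case $T=\Omega\big(\sqrt{kH_k}\,\epsilon^{-1}\ln(1/\delta)\big)$. Maximizing over $k$ and combining with (6) proves (b). $\square$

## 5. Conclusion

A subset selection algorithm can adapt to easy instances and remain valid given its running time. The additional cost is $\sqrt J/\epsilon$, up to logarithmic factors. Unlike $H$, this cost depends strongly on the size of the subset: with equal gaps it grows as $\sqrt{m(n-m)}$. Validity given the whole allocation costs $\epsilon^{-1}\sum_ad_a^{-1}$, and for that requirement testing the arms separately is essentially optimal.

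For $\delta\le1/H$, our bounds match up to a constant factor for allocation-validity, and also for time-validity when $m$ is bounded. Three gaps remain. The first is the factor $\log(2\bar m)$ in Theorem 9, which comes from paying for each scale separately. The second is the difference between $\ln(H/\delta)$ and $\ln(1/\delta)$, which also appears in the analysis of LUCB. The third arises when $m>1$ and only gross mistakes are counted. Our upper bounds still apply there, but we have proved a matching lower bound only for time-validity with $H\le1/\epsilon^2$.

The proof of Lemma 7 uses nothing about bandits. It needs only tests of equal length under which every wrong certificate has a much likelier neighbor. It would be interesting to find such tests for other combinatorial selection problems.
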